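\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}[section]
\newcommand{\Fb}{\overline{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Sharp thresholds for interval varextropy]{Sharp thresholds for the characterization of the exponential distribution by interval varextropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Constant interval varextropy was recently shown to characterize the exponential distribution. In this paper, it is determined how far constancy can be relaxed. For a lifetime with an almost everywhere positive density on $(0,\infty)$, let $K$ be the ratio of the supremum to the infimum of the interval varextropy. If $K<4$, the density is decreasing. If $K<9$, it decreases at an exponential rate beyond its mode. Both constants are best possible, and a lifetime with $K=9$ may have no finite moment of positive order. Also, lower bounds for $K$ are obtained when the survival function asymptotically retains a fraction $q$ of its value over every fixed time lag. The infimum of $K$ over these lifetimes is $9+60q^2+O(q^3)$ as $q\to0$, and it is asymptotic to $\frac{27}{4}(1-q)^{-2}$ as $q\to1$.
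\end{abstract}

\maketitle

\section{\bf Introduction and Preliminaries}\label{s1}

The uncertainty of a lifetime is usually summarized by a functional of its density. Throughout, a \emph{lifetime} is a random variable $X>0$ whose density $f$ is positive almost everywhere on $(0,\infty)$. Its distribution function is $F$, and $\Fb=1-F$. The entropy of \cite{Sh} is $-E\log f(X)$. \cite{Lad} proposed the extropy as its dual, and \cite{Vas} studied the corresponding variance, the varextropy:
\begin{equation}
J(X)=-\tfrac12Ef(X),\qquad V(X)=\tfrac14\Var f(X).
\end{equation}

Several authors have asked which distributions make such a measure constant or zero. \cite{DP} considered lifetimes with constant residual varentropy. \cite{CG} characterized the uniform distribution through the varextropy, and \cite{GZ} characterized the reciprocal distribution through a weighted version of it.

For the doubly truncated variable $(X\mid t_1<X<t_2)$, \cite{BKL} defined the interval extropy and used it to characterize the exponential distribution. \cite{ZGG} introduced the interval varextropy
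\begin{equation}
IV(t_1,t_2)=\frac{\int_{t_1}^{t_2}f^3(x)\,dx}{4(F(t_2)-F(t_1))^3}-\frac{\big(\int_{t_1}^{t_2}f^2(x)\,dx\big)^2}{4(F(t_2)-F(t_1))^4},
\end{equation}
which we take to be $\infty$ when the first integral diverges. Their Theorem 3 states that if $f$ is positive and differentiable on $(0,\infty)$ and $IV$ is constant, then $X$ is exponential.

All of these results assume an exact identity. So does the related theorem of \cite{AC}, in which an identity for the mean oscillation on all intervals forces a function to be affine. Stability is a classical question for other characterizations of the exponential distribution (see \citealp{AV}), but we know of no earlier stability result for the interval varextropy.

To measure the departure from constancy, define $\lambda,\Lambda\ge0$ and the \emph{varextropy ratio} $K=K(X)$ by
\begin{equation}
\lambda^2=48\inf IV(t_1,t_2),\qquad \Lambda^2=48\sup IV(t_1,t_2),\qquad K=\Lambda^2/\lambda^2,
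\end{equation}
where $0<t_1<t_2<\infty$. We set $K=\infty$ if $\lambda=0$ or $\Lambda=\infty$. We prove that the properties of the exponential distribution in Table \ref{tab} are lost at exactly the values $K=4$ and $K=9$.

\begin{table}[ht]
\caption{What a bound on $K$ implies. Here $f$ is the continuous version of the density.}\label{tab}
\centering
\begin{tabular}{lcc}\hline
Property & Holds whenever & Can fail with\\ \hline
$f$ is decreasing & $K<4$ & $K=4$\\
$f$ is eventually decreasing & $K<9$ & $K=9$\\
$\Fb(t)=O(e^{-\lambda t})$ & $K<9$ & $K=9$\\
$EX^p<\infty$ for some $p>0$ & $K<9$ & $K=9$\\
$\liminf_{t\to\infty}e^{\lambda t}\Fb(t)<\infty$ & $K\le9$ & $K<9+\varepsilon$, any $\varepsilon>0$\\
$f$ is monotone on some interval & $K\le9$ & $K<9+\varepsilon$, any $\varepsilon>0$\\ \hline
\end{tabular}
\end{table}

We then ask how far above $9$ the ratio must be when the tail is persistently heavy. Put
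\begin{equation}
\theta(X)=\inf_{h>0}\ \liminf_{t\to\infty}\frac{\Fb(t+h)}{\Fb(t)},\qquad \kappa(q)=\inf\{K(X):\theta(X)\ge q\}.
\end{equation}
The case $\theta(X)=1$ is the class of long-tailed distributions, which contains the Pareto and lognormal laws (see \citealp{FKZ}). If $\Fb$ eventually lies between $c_1\overline G$ and $c_2\overline G$ for a long-tailed $G$, then $\theta(X)\ge c_1/c_2$. We give explicit lower bounds for $\kappa(q)$ for every $q\in(0,1)$, and we prove that
\begin{equation}\label{main}
\kappa(q)=9+60q^2+O(q^3)\quad(q\to0),\qquad \kappa(q)\sim\frac{27}{4(1-q)^2}\quad(q\to1).
\end{equation}
Double truncation is essential here. The residual and past varextropies can both be arbitrarily close to one positive constant while the tail is arbitrarily heavy.

In Section \ref{s2}, we prove the positive statements of Table \ref{tab}. Section \ref{s3} contains examples. We obtain the lower bounds for $\kappa(q)$ in Section \ref{s4} and the matching constructions in Section \ref{s5}. Below, $\psi$ always denotes an arbitrary positive nonincreasing function with $\psi(t)\to0$ as $t\to\infty$.

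\section{\bf Varextropy Ratio}\label{s2}

We work with the density-quantile function of \cite{Par}, written in the survival scale:
$$w(u)=f(\Fb^{-1}(u)),\qquad 0<u<1.$$
We call $w$ the \emph{profile} of $X$. For any function $w$ and any compact interval $I$ of length $|I|>0$, let $U_I$ be uniform on $I$ and set
\begin{equation}\label{R}
R_w(I)=\frac{12\Var w(U_I)}{|I|^2}=\frac{6}{|I|^4}\int_I\int_I\big(w(u)-w(v)\big)^2\,du\,dv.
\end{equation}
This quantity does not change when a constant is added to $w$, or under \emph{rescaling}, that is, when $w$ and $I$ are replaced by $w(r\,\cdot)/r$ and $I/r$. Its square root is a seminorm in $w$, so
\begin{equation}\label{pert}
\Big|\sqrt{R_w(I)}-\sqrt{R_v(I)}\Big|\le\sqrt{R_{w-v}(I)}\le\frac{\sqrt{12}}{|I|}\,\sup_I|w-v|.
\end{equation}

\begin{lemma}\label{L1}
For every lifetime,
\begin{equation}\label{prof}
48\,IV(t_1,t_2)=R_w\big([\Fb(t_2),\Fb(t_1)]\big),\qquad \Fb^{-1}(u)=\int_u^1\frac{dv}{w(v)}.
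\end{equation}
Conversely, a positive measurable $w$ is the profile of a lifetime if this integral is finite for $u>0$ and infinite for $u=0$. This holds in particular if $w$ is Lipschitz, $w(0)=0$ and $w>0$ on $(0,1]$.
\end{lemma}

\begin{proof}
Given $t_1<X<t_2$, the variable $\Fb(X)$ is uniform on $I=[\Fb(t_2),\Fb(t_1)]$, and the truncated density at $X$ equals $w(\Fb(X))/|I|$. This gives the first identity. The second follows from $t=E[\mathbf 1\{X<t\}/f(X)]$. For the converse, let $U$ be uniform on $(0,1)$ and put $X=\int_U^1dv/w(v)$. By a change of variables, $X$ has density $w\circ\Fb$.
\end{proof}

\begin{remark}
The exponential distribution with rate $\beta$ has $w(u)=\beta u$, so $IV\equiv\beta^2/48$. The formula in Example 2.1 of \cite{ZGG} contains a further factor depending on $t_1$ and $t_2$, which should be deleted.
\end{remark}

\subsection{\bf Some Properties for the Varextropy Ratio}

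The next lemma shows that no smoothness needs to be assumed. It is a form, with the exact constant, of the description of Lipschitz functions by \cite{Cam}. The smoothing argument is the one used in \cite{Bre}.

\begin{lemma}\label{L2}
We have $\Lambda<\infty$ if and only if $w$ has a Lipschitz version on $[0,1]$. In that case its Lipschitz constant is $\Lambda$, $w(0)=0$, $w>0$ on $(0,1]$, and $|w'|\ge\lambda$ a.e. Moreover, $f=w\circ\Fb$ is a positive Lipschitz version of the density, and $-f'/f=w'\circ\Fb$ a.e.
\end{lemma}

\begin{proof}
By \eqref{R}, an $L$-Lipschitz function has $R_w\le L^2$. By \eqref{pert}, $R_w([u-h,u+h])\to w'(u)^2$ as $h\to0$ wherever $w'(u)$ exists.

Suppose that $\Lambda<\infty$. Then $w$ is locally square integrable. Let $w_\varepsilon$ be its convolution with a smooth probability density supported in $(-\varepsilon,\varepsilon)$. Minkowski's inequality gives $R_{w_\varepsilon}(I)\le\Lambda^2$ for $I\subset(\varepsilon,1-\varepsilon)$, and hence $|w_\varepsilon'|\le\Lambda$ there. Letting $\varepsilon\to0$, we obtain a $\Lambda$-Lipschitz version of $w$. The first paragraph shows that its Lipschitz constant is exactly $\Lambda$ and that $|w'|\ge\lambda$ a.e.

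The reciprocal of a nonnegative Lipschitz function is not integrable next to a zero. Thus \eqref{prof} gives $w>0$ on $(0,1]$, and $\int_0^1dv/w(v)=\infty$ then gives $w(0)=0$. The last assertion follows from $\Fb{}'=-w\circ\Fb$ and the chain rule.
\end{proof}

We use these versions from now on. Replacing $X$ by $\Lambda X$ divides $w$ by $\Lambda$ and preserves $K$ and $\theta$, so in proofs we may assume that $\Lambda=1$.

The \emph{occupation measure} of $w$ on $I$ is $\mu(B)=|\{u\in I:w(u)\in B\}|$. After normalization it is the law of $f(X)$ under truncation. Laws of this kind were used by \cite{DPS} to compare varentropies. In the following lemma, we bound $R_w(I)$ by counting how often each value is taken.

\begin{lemma}\label{L3}
Let $w$ be $1$-Lipschitz on $I$, and let $N(y)$ be the number of solutions of $w(u)=y$ in $I$.
\begin{itemize}
\item[(a)] If $|w'|=1$ a.e. and $N\le k$ a.e., then $R_w(I)\ge1/k^2$.
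\item[(b)] If $N\ge2$ a.e. on $w(I)$, then $R_w(I)\le1/4$.
\item[(c)] Suppose that $w(I)=[0,1]$ and $N\ge3$ a.e. on $[0,1]$. Then $\tau=\mu-3\,dy$ is a nonnegative measure on $[0,1]$ of mass $T=|I|-3$, and
\begin{equation}\label{id}
\begin{split}
(3+T)^4\big(1-9R_w(I)\big)={}&324\int y(1-y)\,d\tau(y)+12T^3+T^4\\
&+54\iint\big(1-(y-y')^2\big)\,d\tau(y)\,d\tau(y').
\end{split}
\end{equation}
Consequently $R_w(I)\le1/g(T)$, where $g$ is the strictly increasing function
\begin{equation}\label{g}
g(T)=\frac{(3+T)^3}{3(1+T)}=9+\frac{T^2(9+T)}{3(1+T)},\qquad T\ge0.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The area formula for Lipschitz functions \citep[Chapter 3]{EG} states that $\int_{w^{-1}(B)}|w'|\,du=\int_BN(y)\,dy$ for Borel sets $B$. So $\mu\ge N\,dy$, with equality if $|w'|=1$ a.e. Let $Q$ be the increasing rearrangement of $w$ on $I$, so that $R_Q(I)=R_w(I)$. In case (a) we have $|Q(u)-Q(v)|\ge|u-v|/k$, and in case (b) we have $|Q(u)-Q(v)|\le|u-v|/2$. Both claims now follow from \eqref{R}.

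In case (c), substituting $\mu=3\,dy+\tau$ in \eqref{R} gives
\begin{align*}
9(3+T)^4R_w(I)&=54\iint(y-y')^2\,d\mu\,d\mu\\
&=81+108T-324\int y(1-y)\,d\tau+54\iint(y-y')^2\,d\tau\,d\tau.
\end{align*}
Subtracting this from $(3+T)^4$ yields \eqref{id}. A distribution on $[0,1]$ has variance at most $1/4$, so $\iint(y-y')^2d\tau\,d\tau\le T^2/2$. The right side of \eqref{id} is therefore at least $T^2(3+T)(9+T)$, which gives $R_w(I)\le1/g(T)$.
\end{proof}

By rescaling, the bound $R_w(I)\le1/g(T)$ holds for any nondegenerate range $w(I)$ on which $N\ge3$ a.e., with $T=|I|/|w(I)|-3$.

We can now prove the positive results. When $K<\infty$, let $t_0\ge0$ be the first point at which $f$ attains its maximum.

\begin{theorem}\label{T1}
Let $X$ be a lifetime.
\begin{itemize}
\item[(i)] If $K<4$, then $\lambda\le-f'/f\le\Lambda$ a.e. on $(0,\infty)$.
\item[(ii)] If $K<9$, then $\lambda\le-f'/f\le\Lambda$ a.e. on $(t_0,\infty)$, and $\lambda\le f(t)/\Fb(t)\le\Lambda$ for all $t\ge t_0$.
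\item[(iii)] If $K=9$, then $\liminf_{t\to\infty}e^{\lambda t}\Fb(t)<\infty$, and every open subinterval of $(t_0,\infty)$ contains an open interval on which $f$ is monotone.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Lambda=1$, so that $R_w\ge1/K$ on all intervals.

(i) If $w(a)=w(b)$ with $a<b$, then almost every value in $w([a,b])$ is taken at least twice on $[a,b]$. By Lemma \ref{L3}(b), this is impossible when $K<4$. So $w$ is injective, hence increasing, and Lemma \ref{L2} gives the claim.

(ii) Let $u_0=\Fb(t_0)$ and $M(u)=\max_{[0,u]}w$. The set $\{u\in[0,u_0]:w(u)<M(u)\}$ contains neither $0$ nor $u_0$, and it is open. Suppose that $(b,d)$ is one of its components. Then $M$ has a constant value $y_1$ on $[b,d]$, and $w(b)=w(d)=y_1$. Let $y_0=w(c)>0$ be the minimum of $w$ on $[b,d]$, and let $a>0$ be the last point before $b$ with $w(a)=y_0$.

Each of $[a,b]$, $[b,c]$ and $[c,d]$ is mapped onto $[y_0,y_1]$. Lemma \ref{L3}(c) gives
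\begin{equation}\label{ninth}
R_w([a,d])\le1/9,\quad\text{with equality only if } d-a=3(y_1-y_0).
\end{equation}
When $K<9$ there is therefore no component, and $w$ is nondecreasing on $[0,u_0]$. Thus $\lambda\le w'\le1$ a.e. on this interval. Since $w(0)=0$, the hazard rate $w(u)/u$ satisfies the same bounds.

(iii) Now $\lambda=1/3$, and equality holds in \eqref{ninth} for every component. Hence $w$ has slopes $1,-1,1$ on $[a,b]$, $[b,c]$, $[c,d]$.

We claim that the intervals $(a,d)$ are disjoint. Mark a second component by primes, with $d'\le b$, and suppose that $a<d'$. Comparing slopes shows that $c'\le a$, so $w$ has slope $1$ on $[c',b]$, and $y_0'\le y_0<y_1'\le y_1$. On $[a',d]$, almost every value of the range $[y_0',y_1]$ is taken at least three times, and the values in $(y_0,y_1')$ are taken five times. So $T>0$ in Lemma \ref{L3}(c), and $R_w([a',d])<1/9$. This contradiction proves the claim.

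Let $G$ be the union of the intervals $(a,d)$. Let $v$ be the Lipschitz function on $[0,u_0]$ that equals $w$ outside $G$ and is linear on each $[a,d]$. On $G$ we have $v'=1/3$. Outside $G$ we have $v=w=M$, so the three derivatives agree a.e. there, and $v'=|w'|\ge1/3$. Hence $v(u)\ge u/3$. The functions $v$ and $w$ have the same occupation measure on each $[a,d]$. For $u\in(0,u_0]\setminus G$, it follows that
$$\Fb^{-1}(u)-t_0=\int_u^{u_0}\frac{ds}{v(s)}\le3\log\frac{u_0}{u}.$$
Such points $u$ accumulate at $0$, because the intervals $(a,d)$ are disjoint and each $a$ is positive. This proves the first assertion. For the second, an open subinterval of $(0,u_0)$ either meets $G$, where $w$ is piecewise linear, or satisfies $w=M$ throughout.
\end{proof}

\begin{remark}
Part (i) places $X$ between the exponential laws with rates $\Lambda$ and $\lambda$ in the likelihood ratio order. The case $K=1$ is Theorem 3 of \cite{ZGG}, without the differentiability assumption.
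\end{remark}

\section{\bf Some Extremal Examples}\label{s3}

In this section, lifetimes are specified by their profiles, as Lemma \ref{L1} allows. A \emph{leg} of a function is a maximal interval on which it is linear.

\begin{exmp}[$K=4$ with a density that is not monotone]
Let $w(u)=\min(u,\frac32-u)$, the profile of a left-truncated Laplace distribution. Lemma \ref{L3}(a) gives $K\le4$. Since $w$ is not monotone, Theorem \ref{T1}(i) gives $K=4$.
\end{exmp}

\begin{exmp}[$K=9$ with $\Fb(t)\ge\psi(t)$ for arbitrarily large $t$]
Let $1=a_0>a_1>\cdots$ tend to $0$. Put $w(0)=0$ and $w(a_k)=a_k/3$, and give $w$ the slopes $1,-1,1$ on the successive thirds of $[a_{k+1},a_k]$. Almost every value of $w$ is taken exactly three times, so $K\le9$. The density is not eventually decreasing, so $K=9$ by Theorem \ref{T1}(ii).

Let $c_k\ge2a_k/3$ be the left end of the last third of $[a_{k+1},a_k]$. Then
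$$t_k:=\Fb^{-1}(c_k)\ge\int_{c_k}^{a_k}\frac{du}{w(u)}=\log\frac{a_k}{a_{k+1}}=:s_k.$$
Given $a_k$, choose $a_{k+1}$ so small that $s_k\ge k+1$ and $\psi(s_k)\le2a_k/3$. Then $t_k\to\infty$ and $\Fb(t_k)\ge\psi(t_k)$. For $\psi(t)=1/\log(2+t)$, Markov's inequality shows that $EX^p=\infty$ for every $p>0$.
\end{exmp}

\begin{exmp}[$K<9+\varepsilon$ with a nowhere monotone density]
Fix $\eta\in(0,1/3)$, and list the open subintervals of $(0,1)$ with rational ends as $J_1,J_2,\ldots$. Starting from $w_0(u)=u$, we construct functions $w_n$ with $w_n(0)=0$, with finitely many legs of slope $\pm1$, and with
\begin{equation}\label{ind}
\sqrt{R_{w_n}(I)}\ge\tfrac13-\eta(1-2^{-n})\quad\text{for all }I.
\end{equation}
Choose $[p_n-2r_n,p_n+2r_n]\subset J_n$ inside a leg of $w_{n-1}$. Obtain $w_n$ by changing the sign of $w_{n-1}'$ on $E_n=[p_n,p_n+e_n]$, where $e_0=1$ and
$$0<e_n\le\min\Big\{\frac{\eta\,2^{-n}r_n}{2\sqrt{12}},\ 2^{-n-2}p_n,\ \frac{e_{n-1}}4\Big\}.$$
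Then $|w_n-w_{n-1}|\le2e_n$. If $|I|>r_n$, then \eqref{ind} follows from \eqref{pert} and the induction hypothesis. If $I$ misses $E_n$, then $w_n-w_{n-1}$ is constant on $I$. In the remaining case $I$ meets at most three legs of $w_n$, and Lemma \ref{L3}(a) applies. This proves \eqref{ind}.

The uniform limit $w$ is $1$-Lipschitz and satisfies $|w(u)-u|\le\sum_{p_n<u}2e_n\le u/2$. It is therefore the profile of a lifetime, and $K\le(\frac13-\eta)^{-2}$. The increments of $w_n$ over $[p_n-e_n,p_n]$ and $E_n$ have size $e_n$ and opposite signs. The later steps change each of them by at most $2\sum_{m>n}e_m\le2e_n/3$. So $w$ is not monotone on any $J_n$, and $f$ is not monotone on any interval.
\end{exmp}

\begin{exmp}[One-sided truncation does not control the tail]
Let $0<\varepsilon<1$. Put $w=c_k\in(0,2^{-k})$ on $[2^{-k},(1+\varepsilon)2^{-k}]$ for $k\ge2$, and $w(u)=u$ elsewhere. Then $\int_0^u(w(v)-v)^2dv\le2\varepsilon u^3$, and $w(u)=u$ for $u\ge1/2$. The first inequality in \eqref{pert} gives $|\sqrt{R_w(I)}-1|\le\sqrt{192\varepsilon}$ for all intervals of the form $[0,u]$ or $[u,1]$.

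Thus the residual varextropy $IV(t,\infty)$ and the past varextropy $IV(0,t)$ both equal $1/48+O(\sqrt\varepsilon)$, uniformly in $t$ and in the choice of the $c_k$. On the other hand, $\Fb^{-1}(2^{-k})\ge\varepsilon2^{-k}/c_k$. If $c_k$ is so small that $\psi(\varepsilon2^{-k}/c_k)\le2^{-k-1}$, then $\Fb(t)\ge\psi(t)$ for all large $t$.
\end{exmp}

\section{\bf Some Lower Bounds for Heavy-Tailed Lifetimes}\label{s4}

In the following theorem, we bound $K(X)$ from below in terms of $\theta(X)$. The proof magnifies the profile near $0$. A heavy tail produces zeros in the limit, and Lemma \ref{L3} restricts how close together they can be.

\begin{theorem}\label{T2}
Let $0<q<1$, and let $X$ be a lifetime with $\theta(X)\ge q$. Then
\begin{equation}\label{low}
K(X)\ge\max\left\{\frac{(3-q)^3}{3(1+q)(1-q)^2},\ \frac{27q^2}{(3-q^2)^2(1-q)^2}\right\}.
\end{equation}
Also, $K(X)\ge9+60q^2-Cq^3$ for an absolute constant $C$. Every long-tailed lifetime has $K=\infty$.
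\end{theorem}

\begin{proof}
Assume that $K<\infty$ and $\Lambda=1$.

\emph{Step 1: the limit profile.} By the Arzel\`a--Ascoli theorem, there are $r_n\to0$ such that $w(r_nu)/r_n$ converges locally uniformly on $[0,\infty)$ to a function $W$. It is nonnegative and $1$-Lipschitz, $W(0)=0$, and $R_W(I)\ge1/K$ for all $I\subset[0,\infty)$. The last property shows that $W$ is unbounded and is not constant on any interval.

Every interval $[qu,u]$ with $u>0$ contains a zero of $W$. Otherwise, there are $q'<q$ and $c>0$ such that $w\ge cr_n$ on $[q'r_nu,r_nu]$ for large $n$. By \eqref{prof}, the times $t_n=\Fb^{-1}(r_nu)\to\infty$ then satisfy $\Fb(t_n+u/c)\le q'\Fb(t_n)$, contrary to $\theta(X)\ge q$. Hence every component $(z,z')$ of $\{W>0\}$ is bounded and satisfies
\begin{equation}\label{gap}
z\ge qz'.
\end{equation}

\emph{Step 2: the first bound.} For a zero $z>0$, let $M(z)=\max_{[0,z]}W>0$, and let $d(z)$ be the first point after $z$ at which $W=M(z)$. On $[0,d(z)]$ the range of $W$ is $[0,M(z)]$, and each interior value is taken at least three times. By Lemma \ref{L3}(c), $K\ge9$ and $d(z)\le(3+T_*)M(z)$, where $T_*\ge0$ solves $g(T_*)=K$. Since $d(z)\ge z+M(z)$, we get
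\begin{equation}\label{height}
M(z)\ge\frac{z}{2+T_*}\quad\text{for every zero }z>0.
\end{equation}
On the other hand, \eqref{gap} and the Lipschitz condition give $M(z)\le(1-q)z/2$. So $T_*\ge2q/(1-q)$ and $K\ge g(2q/(1-q))$. This is the first bound in \eqref{low}. Letting $q\to1$ proves the assertion on long-tailed lifetimes.

\emph{Step 3: small $q$.} We may assume that $q$ is small and that $K\le9+60q^2$. Then $T_*=O(q)$ by \eqref{g}. Choose a component $(z,z')$ of $\{W>0\}$ on which $W$ attains the value $M(z')$, and rescale so that $M(z')=1$. Then $z'\ge2$, so $z\ge2q$.

Apply Lemma \ref{L3}(c) to $I=[0,d(z')]$. Each value in $(0,1)$ is already taken three times on $[z,d(z')]$. So $\tau\ge\nu$, where $\nu$ is the occupation measure of $W$ on $[0,z]$. In particular, $z\le T\le T_*$. The measure $\nu$ is supported in $[0,z]$. By the Lipschitz condition and \eqref{height},
$$\int y\,d\nu=\int_0^zW(u)\,du\ge M(z)^2\ge\frac{z^2}{(2+T_*)^2}.$$
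The integrands in \eqref{id} are nonnegative, so
\begin{align*}
1-\frac9K\ge1-9R_W(I)&\ge\frac{z^2}{(3+T_*)^4}\left(\frac{324(1-z)}{(2+T_*)^2}+54(1-z^2)\right)\\
&=\frac53z^2\big(1-O(q)\big)\ge\frac{20}3q^2-O(q^3).
\end{align*}
Therefore $K\ge9+60q^2-O(q^3)$.

\emph{Step 4: the second bound.} We first show that on a component $E$ of $\{W>0\}$ of length $\ell$,
\begin{equation}\label{exc}
\int_EW^2\le\frac\ell3\int_EW.
\end{equation}
Let $n(y)=|\{u\in E:W(u)>y\}|$. Each value in $(0,\max_EW)$ is taken at least twice, so the area formula shows that $\ell-2y-n(y)$ is nonnegative and nondecreasing for $0\le y<\max_EW$. For larger $y$ we have $n(y)=0$. Hence $n(y)/(\ell-2y)$ is nonincreasing on $[0,\ell/2)$. Chebyshev's integral inequality with the weight $\ell-2y$ gives $\int yn(y)\,dy\le\frac\ell6\int n(y)\,dy$, which is \eqref{exc}.

Put $\gamma=(1-q)/q$ and $A(u)=\int_0^uW$. For a zero $z>0$ let $\alpha_z=A(z)/z^2$, and let $\alpha$ be the infimum of these numbers. Since $[qu,u]$ contains a zero, $A(u)\ge\alpha q^2u^2$ for all $u$. By \eqref{gap}, $\ell\le\gamma u$ for every $u\in E$. Summing \eqref{exc} over the components in $[0,z]$, we obtain
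$$\int_0^zW^2\le\frac\gamma3\int_0^zuW(u)\,du=\frac\gamma3\Big(zA(z)-\int_0^zA\Big)\le\frac{\gamma z^3}3\Big(\alpha_z-\frac{q^2\alpha}3\Big).$$
Now $1/(12K)\le R_W([0,z])/12=z^{-3}\int_0^zW^2-\alpha_z^2$. Letting $\alpha_z\to\alpha$ gives
$$\frac1{12K}\le\frac{\gamma(3-q^2)}9\,\alpha-\alpha^2\le\frac{\gamma^2(3-q^2)^2}{324}.$$
This is the second bound in \eqref{low}.
\end{proof}

\section{\bf Sharpness of the Lower Bounds}\label{s5}

In this section, we reverse Step 1 of the last proof. We start from a function with many zeros and lift the zeros slightly. The resulting survival functions have long, almost flat stretches, like that of the Peter-and-Paul distribution (see Example 9 of \citealp{BBS}).

\begin{lemma}\label{L4}
Let $0<q<1$. Let $Z\subset(0,\infty)$ contain $1$, and suppose that $\rho Z=Z$ and $Z\cap[\rho,1]$ is finite for some $\rho\in(0,1)$. Assume that $z\ge qz'$ for consecutive points $z<z'$ of $Z$. Put $W(u)=\dist(u,Z)$, and suppose that $r=\inf_{I\subset[0,\infty)}R_W(I)$ is positive. Then, for every $\varepsilon>0$ and every $\psi$, there is a lifetime with $K\le1/r+\varepsilon$, $\theta\ge q$, and $\Fb(t)\ge\psi(t)$ for all large $t$.
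\end{lemma}

\begin{proof}
Let $1=z_0>z_1>\cdots$ be the points of $Z\cap(0,1]$. There is $c>0$ with $z_k-z_{k+1}\ge cz_k$ for all $k$. Take $0<\eta_k\le\eta\le c/2$ with $\eta_k\to0$. Put $w(0)=0$ and $w(z_k)=\eta_kz_k$, and on each $[z_{k+1},z_k]$ let $w$ have slope $1$ and then slope $-1$. This is the profile of a lifetime with $\Lambda=1$. Both legs in $[z_{k+1},z_k]$ have length at least $cz_k/4$, and $0\le w(u)-W(u)\le\eta u/q$.

Let $I=[a,b]\subset(0,1)$. If $I$ contains no whole leg of $w$, then $R_w(I)\ge1/4\ge r$, by parts (a) and (b) of Lemma \ref{L3}. Otherwise $a/b\le1-c/4$, and \eqref{pert} gives $\sqrt{R_w(I)}\ge\sqrt r-4\sqrt{12}\,\eta/(cq)$. So $K\le1/r+\varepsilon$ when $\eta$ is small.

Fix $q'\in(0,q)$. For $u\in(0,1]$, the interval $[qu,u]$ contains some $z_k$, and $w(v)\le\eta_kz_k+|v-z_k|$. Hence
$$\int_{q'u}^u\frac{dv}{w(v)}\ge\int_{q'z_k/q}^{z_k}\frac{dv}{w(v)}\ge\log\Big(1+\frac{1-q'/q}{\eta_k}\Big),$$
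which tends to infinity as $u\to0$. By \eqref{prof}, $\theta\ge q'$, and so $\theta\ge q$.

In the same way, $\Fb^{-1}(z_k)\ge\log(1+c/\eta_k)$ for $k\ge1$. Choose $\eta_k$ so small that $\psi(\log(1+c/\eta_k))\le z_{k+1}$. Then $\Fb(t)\ge z_{k+1}\ge\psi(t)$ for $\Fb^{-1}(z_k)\le t\le\Fb^{-1}(z_{k+1})$.
\end{proof}

In the next theorem, we show that Theorem \ref{T2} is sharp at both ends of the range of $q$. A geometric sequence of zeros suffices for small $q$. For $q$ near $1$, every ninth gap of the sequence is finely subdivided.

\begin{theorem}\label{T3}
We have $\kappa(q)=9+60q^2+O(q^3)$ as $q\to0$, and $(1-q)^2\kappa(q)\to27/4$ as $q\to1$.
\end{theorem}

\begin{proof}
The lower bounds are contained in Theorem \ref{T2}. For the upper bounds we use Lemma \ref{L4}.

\emph{The case $q\to0$.} Let $Z=\{q^k:k\in\mathbb Z\}$ with $q\le1/2$. The graph of $W$ is a row of triangles. It suffices to prove that, uniformly in $I=[a,b]$,
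\begin{equation}\label{goal}
9R_W(I)\ge1-\tfrac{20}3q^2-O(q^3).
\end{equation}
Rescale so that the last peak at or before $b$ has height $1$. The base of its triangle is $[x,x+2]$, where $x=2q/(1-q)$. Put $L=b-x\ge1$. The restriction of $W$ to $[x,b]$ has at most three legs, so Lemma \ref{L3}(a) gives \eqref{goal} if $a\ge x$.

Suppose that $s=x-a>0$. Let $\mu_0$ and $\nu$ be the occupation measures on $[x,b]$ and $[a,x]$, and put
$$R_0=R_W([x,b]),\qquad m_j=\int y^j\,d\mu_0,\qquad B=\int y\,d\nu.$$
We have $s\le2q/(1-q)$ and $B\le\sum_{k\ge1}q^{2k}$. Expand \eqref{R} for the measure $\mu_0+\nu$ and drop nonnegative terms to get
$$9R_W(I)(L+s)^4\ge9R_0L^4+108\,(m_2s-2m_1B).$$
The measure $\mu_0$ has mass $L$ and density at most $3$ on $[0,\infty)$, so $m_2\ge L^3/27$. Thus $108m_2s$ is at least the term $4L^3s$ of $(L+s)^4$. Also, $m_1\le L^2/2$. Subtracting $(L+s)^4$ and dividing by $L^4$, we obtain
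\begin{equation}\label{exp}
\big(9R_W(I)-1\big)\Big(1+\frac sL\Big)^4\ge9R_0-1-p(L)q^2-O(q^3),
\end{equation}
where $p(L)=216m_1/L^4+24/L^2$. At $L=3$ we have $m_1=3/2$, so $p(3)=20/3$. Since $0\le dm_1/dL\le L$, the function $p$ is bounded and Lipschitz for $L\ge1$, with absolute constants. Hence $p(L)\le20/3+C\xi$, where $\xi=\min(|L-3|,1)$.

Next we bound $R_0$. Let $Q$ be the increasing rearrangement of $W(x+\cdot)$ on $[0,L]$. Its slope is at least $1/3$ everywhere, and at least $1/2$ on a final segment of length $\sigma L$, where
$$\sigma L=\begin{cases}L,&1\le L\le2,\\ 2(3-L),&2\le L\le3,\\ L-3,&L\ge3.\end{cases}$$
In each case $\sigma\ge\xi/4$. Let $U$ be uniform on $(0,1)$. The increments of $Q(Lu)/L$ are at least those of $u/3+(u-1+\sigma)_+/6$, so
\begin{align*}
9R_0&\ge1+12\operatorname{Cov}\big(U,(U-1+\sigma)_+\big)\\
&=1+3\sigma^2-2\sigma^3\ge1+\xi^2/16.
\end{align*}
Since $\xi^2/16-C\xi q^2\ge-4C^2q^4$, the right side of \eqref{exp} is at least $-\frac{20}3q^2-O(q^3)$. As $(1+s/L)^4\ge1$, this proves \eqref{goal}.

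\emph{The case $q\to1$.} Write $q=e^{-\delta}$ and fix an integer $m\ge1$. Let $P\subset\mathbb R$ be the set of period $9$ with
$$P\cap[0,9]=\{0,1,\ldots,8\}\cup\{8+j/m:1\le j\le m\},$$
and let $Z=\{e^{\delta y}:y\in P\}$. The function $\varphi=\dist(\cdot,P)$ and its square have the mean values
$$\beta_1=\frac{8+m^{-1}}{36},\qquad\beta_2=\frac{8+m^{-2}}{108},$$
and $\beta_2>\beta_1^2$. Uniformly in $u>0$, we have $W(u)=\delta u\big(\varphi(\delta^{-1}\log u)+O(\delta)\big)$. We claim that
\begin{equation}\label{claim}
\liminf_{\delta\to0}\ \delta^{-2}\inf_IR_W(I)\ge4\beta_2-3\beta_1^2.
\end{equation}

Consider any sequence $\delta\to0$ and intervals $I=[ab,b]$ depending on $\delta$, with $0\le a<1$. After passing to a subsequence, $(1-a)/\delta$ is bounded or tends to infinity. In the first case $I$ meets a bounded number of legs, and Lemma \ref{L3}(a) gives $\delta^{-2}R_W(I)\to\infty$.

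In the second case, note that $\varphi^j-\beta_j$ has a bounded primitive. Integration by parts gives, uniformly in $a$ and $b$,
$$\int_a^1u^j\Big(\varphi^j\big(\delta^{-1}\log(bu)\big)-\beta_j\Big)du=O(\delta),\qquad j=1,2.$$
So $W(U_I)/(\delta b)$ has variance $\beta_2(1+a+a^2)/3-\beta_1^2(1+a)^2/4+o(1)$. Therefore
$$\frac{R_W(I)}{\delta^2}=\beta_2+\frac{3(\beta_2-\beta_1^2)(1+a)^2+o(1)}{(1-a)^2}\ge4\beta_2-3\beta_1^2-o(1),$$
where we used that the numerator is eventually positive. This proves \eqref{claim}.

Since $\delta\sim1-q$, Lemma \ref{L4} gives $\limsup_{q\to1}(1-q)^2\kappa(q)\le1/(4\beta_2-3\beta_1^2)$. Finally, $4\beta_2-3\beta_1^2\to4/27$ as $m\to\infty$.
\end{proof}

The following corollary supplies the remaining entry of Table \ref{tab} and the order of $\kappa(q)$ on the whole range.

\begin{corollary}
(i) For every $\varepsilon>0$ and every $\psi$, there is a lifetime with $K<9+\varepsilon$ and $\Fb(t)\ge\psi(t)$ for all large $t$.

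(ii) There is an absolute constant $C$ such that, for $0<q<1$,
$$\frac43\Big(\frac q{1-q}\Big)^2\le\kappa(q)-9\le C\Big(\frac q{1-q}\Big)^2.$$
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{goal} and Lemma \ref{L4} with $q$ small. In (ii), the lower bound follows from $\kappa(q)\ge g(2q/(1-q))$ and $g(T)\ge9+T^2/3$. The upper bound holds near $0$ and near $1$ by Theorem \ref{T3}, and in between because $\kappa$ is nondecreasing.
\end{proof}

\section{\bf Concluding Remarks}\label{s6}

We studied lifetimes with an almost everywhere positive density on $(0,\infty)$ whose interval varextropy varies by a bounded factor $K$. The density must be decreasing if $K<4$, and the tail must decay exponentially if $K<9$. Neither constant can be increased. At $K=9$ the tail is still exponentially small along one sequence of times, but it can be arbitrarily heavy along another. Under any larger bound on $K$, it can be arbitrarily heavy at all large times.

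We also found the order of $\kappa(q)-9$ for all $q\in(0,1)$, and the sharp constants \eqref{main} at both ends. The exact value of $\kappa(q)$ for a fixed $q$ is not determined here.

\end{document}
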